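# THE STRUCTURED TOTAL MAXIMUM LIKELIHOOD ESTIMATE: POLYNOMIAL GROWTH, FINITE MOMENTS, AND GLOBAL COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured total maximum likelihood (STML) method of Beck and Eldar treats linear systems whose matrix is subject to structured Gaussian perturbations. Its basic guarantee is that the estimate exists for every structure. We strengthen this to a polynomial bound. For any fixed structure and ratio of noise variances, every STML estimate, taken orthogonal to the common null space of the model, is bounded by a polynomial in the norm of the data and the inverse noise level. The exponent is explicit and depends only on the number $n$ of unknowns and the number $p$ of structure components. For $p\le n$, the best exponent valid for all structures lies between $(n/p)^p$ and $(66n/p)^p$. It follows that all moments of the estimate are finite under Gaussian noise, whereas structured total least squares may have no mean. When the true matrix has full column rank, the mean-squared error also meets the Cramér–Rao bound to leading order as the noise vanishes. Finally, for rational data, we show that the problem can be solved globally to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ whenever the number of perturbation blocks is fixed. This is impossible for general square Toeplitz matrices unless P = NP.

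**Key words.** total least squares, maximum likelihood, existence of moments, discriminants, nonconvex programming, Toeplitz structures

**AMS subject classifications.** 90C26, 65F22, 62J05, 14P10

## 1. Introduction.

When both sides of a linear system $Ax\approx b$ are noisy, the classical remedy is total least squares (TLS) [12]. If the errors in $A$ follow a linear pattern, one uses its structured version (STLS) [18]. Both methods are unstable. Their minimum need not be attained, and even when it is attained almost surely the estimate may have no finite mean [1, 8]. In the unstructured errors-in-variables model, this has led to estimators that are modified specifically to have finite moments [9].

A different approach regards the matrix as random and maximizes the likelihood over $x$ alone. For unstructured perturbations, the resulting total maximum likelihood problem reduces to a unimodal line search [20, 21]. Guo, Zhu, Jiang, and Qu [14] recently gave it a convex formulation that needs no rank assumption.

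Beck and Eldar [6] carried this approach over to arbitrary linear structures. Their structured total maximum likelihood (STML) objective is the STLS objective plus a log-determinant penalty. Their general theorem [6, Theorem 3.1] states that its minimum is always attained. They also solved the problem globally for circulant matrices and for block circulant matrices with circulant blocks (BCCB). For matrix-restricted perturbations they obtained a one-dimensional reformulation, without a global guarantee.

Existence alone does not show that the penalty stabilizes the estimate. The penalty grows only logarithmically, so the argument of [6] confines the estimate to a ball whose radius is exponential in $\|b\|^2$. This radius has infinite expectation. To our knowledge, no better bound for general structures has been given, and it was not known whether the STML estimate always has a mean.

Our main result, Theorem 3.1, replaces the exponential bound by a polynomial one, with no assumption beyond those of the existence theorem. The constant depends on the structure and on the ratio of the noise variances. The exponent depends only on the number $n$ of unknowns and the number $p$ of structure components. For $n\ge3$ we show that the best such exponent lies between two fixed powers of $\binom{n+p}{p}$. For fixed $p$ its exact order is $n^p$. As a consequence, the STML estimate has moments of all orders without any modification. When the true matrix has full column rank, it is also efficient in mean square at small noise.

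We also take up the computational questions raised at the end of [6]. We give a polynomial-time global algorithm for any fixed number of scalar and matrix-restricted perturbations, and for block circulant versions of the latter. We then prove that high-accuracy solution is NP-hard for square Toeplitz matrices with all diagonals perturbed.

Several of our tools have a history. Controlling a polynomial minimum by deformation and elimination follows [7, 16], and the degree formula we use is due to Gelfand, Kapranov, and Zelevinsky [11]. Chains of powers are the standard source of large Łojasiewicz exponents [17]. The additional step here is a Lipschitz argument that makes the bound uniform in the data, including data for which STLS has no solution. Our algorithm adapts the ideas of Barvinok [2] and of Grigoriev and Pasechnik [13] on systems with few quadratic equations; parametric systems of this kind are studied in [3]. The hardness proof uses the root-flipping ambiguity of phase retrieval, which Huang and Xu [15] used to encode a partition problem.

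Section 2 recalls the STML problem and its existence theorem. Section 3 contains the polynomial bound, its sharpness, and its statistical consequences. Section 4 presents the algorithm, and section 5 treats the Toeplitz structure. Three technical lemmas are proved in the appendices.

## 2. The STML problem.

### 2.1. Model and notation.

A *structure* is a tuple $A_0,A_1,\dots,A_p\in\mathbb R^{m\times n}$ with $n,p\ge1$. We write
$$A(g)=A_0+\sum_{i=1}^p g_iA_i,\qquad J_x=(A_1x,\dots,A_px),\qquad M_x=I+J_xJ_x^T,$$
so that $A(g)x=A_0x+J_xg$. Matrix norms are Frobenius norms, and $\mathbf e_i$ is the $i$th unit vector.

The *data* are $y=(a,b)\in\mathbb R^p\times\mathbb R^m$, and the model is
$$b=A(a+e)x+w,$$
where $e\sim N(0,\sigma_e^2I)$ and $w\sim N(0,\sigma_w^2I)$ are independent. The choice $a=0$ gives an arbitrary nominal matrix. The choice $A_0=0$ gives a nominal matrix with the same pattern as its perturbation. After multiplying $A_1,\dots,A_p$ by $\sigma_e/\sigma_w$ and dividing $a$ and $e$ by this number, we may assume that $\sigma_e=\sigma_w=\sigma>0$.

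Then $b\sim N(A(a)x,\sigma^2M_x)$, and maximizing the likelihood amounts to
$$\text{(STML):}\qquad \min_x\ \{f(x)\equiv\sigma^{-2}d(x,y)^2+\ell(x)\},\qquad \ell(x)=\log\det M_x\ge0, \tag{2.1}$$
where
$$d(x,y)^2=(A(a)x-b)^TM_x^{-1}(A(a)x-b)=\min_g\{\|g-a\|^2+\|A(g)x-b\|^2\}. \tag{2.2}$$
The STLS problem is to minimize $d(x,y)$ alone. By (2.2), $d(x,y)$ is the distance from $y$ to the affine space $\{(g,A(g)x):g\in\mathbb R^p\}$. In particular, it is 1-Lipschitz in $y$, however large $x$ is.

The objective is invariant under translations by the subspace
$$V=\bigcap_{i=0}^p\operatorname{Null}(A_i).$$
By an *STML estimate* $\hat x$ we therefore mean any global minimizer of $f$ that lies in $V^\perp$. In sections 2 and 3, the letters $c$ and $C$ denote positive constants that depend only on the structure, unless stated otherwise.

### 2.2. The existence theorem.

The next lemma is a quantitative form of the argument in [6, Appendix A].

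**LEMMA 2.1.** *If $x\in V^\perp$ and $f(x)\le f(0)$, then $\|x\|\le C(1+\|y\|)e^{\ell(x)/2}$.*

*Proof.* We have $e^{\ell(x)}\ge1+\|J_x\|^2\ge\lambda_{\max}(M_x)$. Since $f(0)=\|b\|^2/\sigma^2$, we also have $d(x,y)\le\|b\|$, and hence $\|A(a)x-b\|\le e^{\ell(x)/2}\|b\|$. From $A_0x=A(a)x-J_xa$ we obtain
$$\|A_0x\|+\|J_x\|\le(1+\|a\|+2\|b\|)e^{\ell(x)/2}.$$
The left-hand side is a norm on $V^\perp$. ∎

Since $\ell\le f$, the set $\{x\in V^\perp:f(x)\le f(0)\}$ is compact. Thus an STML estimate exists, and
$$\|\hat x\|\le C(1+\|y\|)\exp\left(\frac{\|b\|^2}{2\sigma^2}\right). \tag{2.3}$$
The covariance of $b$ is at least $\sigma^2I$, so the right-hand side has infinite expectation. Using a lower level of $f$ does not remove the exponential, because the optimal value itself can be of order $\|b\|^2/\sigma^2$.

## 3. Growth of the STML estimate.

### 3.1. A polynomial bound for every structure.

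Let $\mu=\min\{n,p\}$ and $\bar\mu=\max\{n,p\}$, and put
$$\kappa=2p\,4^{\mu}\binom{n+p+1}{\mu},\qquad \tau=\frac{1+\|y\|}{\min\{\sigma,1\}}.$$

**THEOREM 3.1** (polynomial growth). *For every structure there is a constant $C$ such that, for all data $y$ and all $\sigma>0$, an STML estimate exists and every STML estimate satisfies*
$$\|\hat x\|\le C\tau^{\kappa}. \tag{3.1}$$

The proof compares $\hat x$ with a point of polynomial size that nearly attains the STLS infimum. The large first term of (2.1) then cancels. We obtain this point by Tikhonov regularization. For $\lambda\ge0$, define
$$\rho(y,\lambda)=\inf_x\left(d(x,y)^2+\lambda\|x\|^2\right)^{1/2}.$$
The infimum is attained when $\lambda>0$. The function $\rho$ is 1-Lipschitz in $y$ and satisfies $0\le\rho\le\|b\|$. As a function of $\lambda$, $\rho^2$ is an infimum of nondecreasing affine functions. It is therefore concave, nondecreasing, and upper semicontinuous, and hence continuous on $[0,\infty)$.

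Set
$$\nu=2\sum_{j=0}^{\mu}4^j\binom{\bar\mu}{j}\binom{\mu+1}{j+1}.$$
Vandermonde's identity gives $\nu<2\cdot4^\mu\binom{n+p+1}{\mu}$, so that $p\nu+1\le\kappa$.

**LEMMA 3.2.** *There is a real polynomial $P(y,r,\lambda)$, of total degree at most $\nu$ in $(y,r)$, such that $P(y,r,0)\not\equiv0$ and*
$$P(y,\rho(y,\lambda),\lambda)=0\qquad\text{for all } y\text{ and all }\lambda>0.$$

*Proof.* See Appendix A. ∎

For a particular $y$, this identity may be vacuous. The Lipschitz property lets us use it at all nearby data instead.

**PROPOSITION 3.3.** *For all $y$ and all $0<\epsilon\le1$, there is an $\bar x$ with*
$$d(\bar x,y)^2\le\rho(y,0)^2+\epsilon^2,\qquad \|\bar x\|\le C\left(\frac{1+\|y\|}{\epsilon}\right)^{\nu}.$$

*Proof.* Let $P_0(y,r)=P(y,r,0)$, and let $k\le\nu$ be its degree. For any center $z$ and any $\delta>0$, the highest homogeneous part of $\xi\mapsto P_0(z+\delta\xi)$ is $\delta^k$ times that of $P_0$. All norms on the polynomials of degree at most $k$ are equivalent. Hence
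$$\sup_{\|z'-z\|<\delta}|P_0(z')|\ge c\,\delta^\nu\qquad(0<\delta\le1), \tag{3.2}$$
with $c$ independent of $z$.

Put $t=1+\|y\|$, $\delta=\epsilon^2/(8t)$, and $\lambda=c_0(\epsilon/t)^{2\nu}$, where $c_0\in(0,1]$ is a constant chosen below. We claim that
$$\rho(y,\lambda)\le\rho(y,0)+4\delta. \tag{3.3}$$
Suppose not, and let $(y',r')$ be any point of the open ball of radius $\delta$ about $(y,\rho(y,0)+2\delta)$. By the Lipschitz property,
$$\rho(y',0)<\rho(y,0)+\delta<r'<\rho(y,0)+3\delta<\rho(y',\lambda).$$
Thus $r'=\rho(y',\lambda')$ for some $\lambda'\in(0,\lambda)$, and $P(y',r',\lambda')=0$. Since $\|(y',r')\|\le2t$ and $\lambda\le1$,
$$|P_0(y',r')|=|P(y',r',0)-P(y',r',\lambda')|\le C\lambda t^\nu=Cc_0(8\delta)^\nu.$$
This holds throughout the ball. It contradicts (3.2) once $c_0$ is small enough in terms of the structure, which proves (3.3).

Let $\bar x$ attain $\rho(y,\lambda)$. From (3.3) and $\rho\le t$ we get
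$$d(\bar x,y)^2+\lambda\|\bar x\|^2\le\rho(y,0)^2+8t\delta=\rho(y,0)^2+\epsilon^2.$$
As $d(\bar x,y)\ge\rho(y,0)$, it follows that $\|\bar x\|\le\lambda^{-1/2}$. ∎

*Proof of Theorem 3.1.* Existence was recalled in section 2.2. Take $\bar x$ from Proposition 3.3 with $\epsilon=\min\{\sigma,1\}$. The inequalities $f(\hat x)\le f(\bar x)$ and $d(\hat x,y)\ge\rho(y,0)$ give
$$\ell(\hat x)\le1+\ell(\bar x)\le1+p\log(1+\|J_{\bar x}\|^2)\le C+2p\nu\log\tau,$$
where we used $\operatorname{rank}J_{\bar x}\le p$ and $\tau\ge1$. Lemma 2.1 now yields $\|\hat x\|\le C\tau^{p\nu+1}\le C\tau^\kappa$. ∎

*Remark* 3.1. The constant cannot be chosen uniformly over a bounded set of structures. Take $A_0=(0,\epsilon)^T$, $A_1=(1,0)^T$, $a=0$, $b=(0,t)^T$, and $\sigma=1$. Then $f(x)=(\epsilon x-t)^2+\log(1+x^2)$. If $\epsilon=e^{-t^2/4}$, then $f(t/\epsilon)\sim t^2/2$, whereas $f(x)\ge9t^2/16$ for $|x|\le t/(4\epsilon)$. Hence $|\hat x|>te^{t^2/4}/4$ for large $t$.

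### 3.2. Sharpness of the exponent.

Let $\kappa^*(n,p)$ be the infimum of the exponents for which Theorem 3.1 holds for all structures with $n$ unknowns, $p$ components, and any number of rows.

**THEOREM 3.4** (the worst-case exponent). (i) *If $1\le p\le n$, then*
$$(n/p)^p\le\kappa^*(n,p)\le\kappa\le(66n/p)^p.$$

(ii) *If $n\ge3$ and $p\ge1$, then*
$$\binom{n+p}{p}^{1/8}\le\kappa^*(n,p)\le\kappa\le\binom{n+p}{p}^{5}.$$

*Proof.* Write $\beta=\binom{n+p}{p}$. If $p\le n$, then $2p\le2^p$ and $\binom{n+p+1}{p}\le(3en/p)^p$, so $\kappa\le(24en/p)^p\le(66n/p)^p$. In general $p\le\beta$, $2^\mu\le\beta$, and $\binom{n+p+1}{\mu}\le2\beta$. Thus $\kappa\le4\beta^4$, which is at most $\beta^5$ for $n\ge3$.

For the lower bounds we build a system $A(g)x=b_t$ from blocks of equations. Each block takes an existing unknown $z_0$ as its input and raises it to the power $k+1$.

A block of *type* I uses one new component $g$ and $k\ge0$ new unknowns. Its output is $z_k$, and its equations are
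$$gz_0=1,\qquad gz_i-z_{i-1}=0\quad(1\le i\le k).$$
They are solved by $g=1/z_0$ and $z_i=z_0^{i+1}$.

A block of *type* II uses $k\ge1$ new components and two new unknowns $z,z'$. Its output is $z$, and its equations are
$$g_1z_0=1,\qquad g_1z-z'=0,\qquad g_{i+1}z-g_iz'=0\quad(1\le i<k),\qquad g_kz-z_0=0.$$
They are solved by $g_i=z_0^{-i}$, $z'=z_0^k$, and $z=z_0^{k+1}$.

Begin with the equation $x_1=t$, and attach blocks in a chain, starting from the input $x_1$. Add the equation $x_j=0$ for each unused unknown and $g_jx_1=0$ for each unused component. The structure so obtained does not depend on $t$, and $\|b_t\|\le t+C$. Let $K$ be the product of the powers $k+1$ of the blocks. We claim that, for $\sigma=1$, $a=0$, and large $t$,
$$\|\hat x\|\ge c\,(t/\log t)^K\qquad\text{whenever }\|b-b_t\|\le1. \tag{3.4}$$

The exact solution of the system has $|g_j|\le1$ and $|x_j|\le t^K$ for all $j$. Comparing with it gives $f(\hat x)\le C\log t$. By (2.2), there is a vector $g$ with
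$$\|g\|\le\eta,\qquad\|A(g)\hat x-b_t\|\le\eta,\qquad\text{where }\eta=C\sqrt{\log t}\ge1.$$
Put $\Lambda=10\eta^2$, and consider a block whose input at $\hat x$ satisfies $|z_0|\ge\Lambda$. Its first equation bounds its first component in absolute value by $\gamma=2\eta/|z_0|\le1/5$.

In a block of type I, induction gives
$$\gamma|z_i|\ge|z_{i-1}|-\eta\ge|z_{i-1}|/2.$$
In a block of type II, we have $|z'|\le\gamma|z|+\eta$, and therefore $|g_{i+1}z|\le\gamma|g_iz|+2\eta^2$. It follows that
$$|z_0|-\eta\le|g_kz|\le\gamma^k|z|+4\eta^2,$$
and so $\gamma^k|z|\ge|z_0|/2$.

In both cases the output has absolute value at least
$$|z_0|(2\gamma)^{-k}\ge\Lambda(|z_0|/\Lambda)^{k+1}.$$
Since $|\hat x_1|\ge t/2\ge\Lambda$, following the chain proves (3.4). Hence $\kappa^*\ge K$.

For $p\le n$, use $p$ blocks of type I with $k=\lfloor(n-1)/p\rfloor$. Then $K=q^p$ with $q=\lceil n/p\rceil$, which proves (i). If $p<n$, then $q\ge2$ and
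$$\beta\le(e(1+q))^p\le q^{4p}=K^4.$$
For $p\ge n\ge3$, use $s=\lfloor(n-1)/2\rfloor\ge n/4$ blocks of type II with $k=\lfloor p/s\rfloor$. Then $K=q^s$ with $q=k+1\ge\max\{3,2p/n\}$, and
$$\beta\le(e(1+q/2))^n\le q^{2n}\le K^8.$$
This proves (ii). ∎

### 3.3. Structures with linear growth.

Several familiar structures are far from the worst case.

**PROPOSITION 3.5.** *If $J_u$ has full row rank for every $u\ne0$, then $\|\hat x\|\le C\tau$.*

*Proof.* Let $h=1/\tau\le1$. We may assume that $\hat x=u/\hat s$ with $\|u\|=1$ and $0<\hat s\le h$. For $s\ne0$,
$$f(u/s)=\phi(s)+\chi(s)-2m\log|s|,$$
where
$$\phi(s)=\sigma^{-2}(A(a)u-sb)^T(s^2I+J_uJ_u^T)^{-1}(A(a)u-sb),\qquad \chi(s)=\log\det(s^2I+J_uJ_u^T).$$
By compactness, $J_uJ_u^T\succeq cI$ on the unit sphere. Therefore $|\phi''|\le C\tau^2$ and $|\chi|\le C$ on $[-3,3]$. The value of $f(u/s)$ at $\hat s$ is at most the average of its values at $\hat s\pm2h$, and $|\hat s\pm2h|\ge h$. This gives
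$$-2m\log\hat s\le C-2m\log h,$$
that is, $\hat s\ge ch$. ∎

The hypothesis holds for unstructured perturbations. It also holds for Toeplitz matrices of any shape with all diagonals perturbed. In that case the entries of $z^TJ_u$ are the coefficients of a product of two polynomials, both of which are nonzero when $z,u\ne0$.

### 3.4. Moments and mean-squared error.

In this subsection $\hat x$ is any measurable choice of STML estimate, and constants may also depend on the parameters of the distribution.

**COROLLARY 3.6.** *Fix a structure and $\sigma>0$, and let $y$ be Gaussian, possibly degenerate. Then*
$$\Pr(\|\hat x\|>s)\le C\exp(-cs^{2/\kappa})\qquad(s>0).$$
*In particular, all moments of $\hat x$ are finite.*

*Proof.* Combine (3.1) with the Gaussian tail bound for $\|y\|$. ∎

A stretched exponential is the correct form of the tail in general. For the structures in the proof of Theorem 3.4, with $a=0$ and $\sigma=1$, the ball in (3.4) has probability at least $e^{-Ct^2}$ under the model. Hence $\Pr(\|\hat x\|>s)\ge\exp(-Cs^{2/K}\log^2s)$ for large $s$.

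The dependence of (3.1) on $\sigma$ also determines the risk at small noise. Fix $a^\circ$ and $x^\circ$, let $B=A(a^\circ)$, and let $\tilde e,\tilde w$ be independent standard normal vectors. We consider both the random-matrix scheme and the errors-in-variables scheme:
$$a=a^\circ,\qquad b=A(a^\circ+\sigma\tilde e)x^\circ+\sigma\tilde w, \tag{3.5}$$
$$a=a^\circ+\sigma\tilde e,\qquad b=Bx^\circ+\sigma\tilde w. \tag{3.6}$$

**THEOREM 3.7** (mean-squared error). *If $B$ has full column rank, then under either* (3.5) *or* (3.6),
$$\lim_{\sigma\to0}\sigma^{-2}\,\mathbb E\|\hat x-x^\circ\|^2=\operatorname{Tr}\left[(B^TM_{x^\circ}^{-1}B)^{-1}\right].$$

*Proof.* Assume $\sigma\le1$; the constants below do not depend on $\sigma$. In both schemes $y=y^\circ+\sigma\zeta$, where $y^\circ=(a^\circ,Bx^\circ)$ and the Gaussian vector $\zeta=(\zeta_a,\zeta_b)$ does not depend on $\sigma$. Moreover,
$$\xi\equiv\zeta_b-J_{x^\circ}\zeta_a\sim N(0,M_{x^\circ}).$$
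We have $d(x^\circ,y)\le\sigma\|\zeta\|$. The inequality $f(\hat x)\le f(x^\circ)$ and the Lipschitz property therefore give
$$d(\hat x,y^\circ)\le C\sigma(1+\|\zeta\|).$$

Choose $c>0$ so that the least singular value of $A(g)$ is bounded away from zero on $\|g-a^\circ\|\le c$. If $d(\hat x,y^\circ)\le c$, let $g$ attain the minimum in (2.2) for $(\hat x,y^\circ)$. Then
$$\|A(g)(\hat x-x^\circ)\|\le\|A(g)\hat x-Bx^\circ\|+\|J_{x^\circ}(g-a^\circ)\|\le C\,d(\hat x,y^\circ),$$
and so $\|\hat x-x^\circ\|\le C\sigma(1+\|\zeta\|)$. If instead $d(\hat x,y^\circ)>c$, then both $\sigma^{-1}$ and $\tau$ are at most $C(1+\|\zeta\|)$, and we apply Theorem 3.1. In either case,
$$\sigma^{-1}\|\hat x-x^\circ\|\le C(1+\|\zeta\|)^{\kappa+1}. \tag{3.7}$$

For fixed $\zeta$, as $\sigma\to0$,
$$f(x^\circ+\sigma u)\to(Bu-\xi)^TM_{x^\circ}^{-1}(Bu-\xi)+\ell(x^\circ)$$
uniformly on bounded sets of $u$. By (3.7), the vectors $(\hat x-x^\circ)/\sigma$ are bounded. They therefore converge to the unique minimizer of the limit, namely $(B^TM_{x^\circ}^{-1}B)^{-1}B^TM_{x^\circ}^{-1}\xi$. This vector is centered and has covariance $(B^TM_{x^\circ}^{-1}B)^{-1}$. Dominated convergence, justified by (3.7), completes the proof. ∎

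Under (3.5), the Fisher information is $\sigma^{-2}B^TM_{x^\circ}^{-1}B$ plus a term independent of $\sigma$. The limit is thus the leading coefficient of the Cramér–Rao bound.

The theorem has no analogue for STLS. With $m=n=p=1$ and $A(g)=g$, the STLS estimate is $b/a$. Under (3.6) it has infinite absolute mean for every $\sigma>0$.

## 4. Structures with few perturbation blocks.

### 4.1. Definition and global solution.

Consider the model
$$b=\Big(A+\sum_{j=1}^kD_jE_jC_j+\sum_{i=1}^pe_iA_i\Big)x+w, \tag{4.1}$$
where now $k,p\ge0$. The matrices $D_j$ and $C_j$ are known and may have any compatible sizes. All entries of $E_j$, $e$, and $w$ are independent standard normal variables; other standard deviations can be absorbed into the data. The STML objective is
$$f(x)=(Ax-b)^T\Sigma_x^{-1}(Ax-b)+\log\det\Sigma_x,\qquad \Sigma_x=I+\sum_{j=1}^k\|C_jx\|^2D_jD_j^T+J_xJ_x^T. \tag{4.2}$$
The case $(k,p)=(1,0)$ is the matrix-restricted structure of [6, section 4]. The case $k=0$ includes Toeplitz matrices with $p$ uncertain diagonals. It also includes blurring kernels with $p$ uncertain entries, under zero, periodic, or reflexive boundary conditions.

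We call a class of problems *efficiently solvable* if some algorithm does the following. Given rational data of total bit length $L$ and a rational $\varepsilon\in(0,1)$, it returns a rational $x$ with $f(x)\le\min f+\varepsilon$, in time polynomial in $L$ and $\log(1/\varepsilon)$.

**THEOREM 4.1.** *For every fixed $k$ and $p$, the STML problem* (4.2) *is efficiently solvable.*

The proof reduces the problem to a fixed number of variables by means of the next lemma. Polynomials in a fixed number of variables are encoded densely.

**LEMMA 4.2.** *Fix $s$ and $l$. Let $Q_1,\dots,Q_s$ be polynomials with rational coefficients in $(\theta,x)\in\mathbb R^l\times\mathbb R^n$, of degree at most two in $x$. Let $Z_\theta\subseteq\mathbb R^n$ be their common zero set for a given $\theta$. In polynomial time one can compute a list of rational maps into $\mathbb R^n$, each in at most $l+s(s+2)$ variables, such that every nonempty compact $Z_\theta$ contains a value of one of these maps.*

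*Proof.* See Appendix B. ∎

We also use the following standard fact [4, Chapter 13]. For a fixed number of variables, one can decide in polynomial time whether a system of rational polynomial equations and inequalities has a real solution. If it does, one can compute a solution whose coordinates are algebraic numbers with a representation of polynomial size. Rational functions defined at that point can be evaluated there to any number of bits in polynomial time.

*Proof of Theorem 4.1.* The perturbation in (4.1) has a linear structure, so a minimizer $\hat x$ exists. Put $\Gamma_\alpha=I+\sum_j\alpha_jD_jD_j^T$ and $K_x=(Ax-b,J_x)$. With the parameter $\theta=(\alpha,G,\omega)$, consider the system
$$\|C_jx\|^2=\alpha_j\quad(1\le j\le k),\qquad K_x^T\operatorname{adj}(\Gamma_\alpha)K_x=G,\qquad\|x\|^2=\omega.$$
It has a fixed number of equations and parameters, and it is quadratic in $x$.

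By the Woodbury formula and the identity
$$\det(\Gamma_\alpha+J_xJ_x^T)=\det\Gamma_\alpha\,\det(I+J_x^T\Gamma_\alpha^{-1}J_x),$$
the function $f$ is constant on each solution set $Z_\theta$. For the value of $\theta$ determined by $\hat x$, this set is nonempty, compact, and consists of global minimizers. By Lemma 4.2, some map $X$ in a computable list takes a global minimizer as a value. It therefore suffices to minimize $f\circ X$ approximately for each map in the list.

On the domain of $X$ we have $f\circ X=u+\log v$, where $u\ge0$ and $v\ge1$ are rational functions computable in polynomial time. A sample point gives an upper bound on $\inf u$ of polynomial bit length. Bisection, using the fact quoted above, then gives a point $\xi_0$ with $u(\xi_0)\le\inf u+1$. Every point with $v>3v(\xi_0)$ has a larger objective value than $\xi_0$. We may thus restrict attention to $1\le v\le2^T$, with $T$ polynomial in $L$.

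On each interval $[2^i,2^{i+1}]$ with $0\le i<T$, expand the logarithm about the midpoint. This gives a rational polynomial $\pi_i$ of degree $O(1+\log(1/\varepsilon))$ that approximates it within $\varepsilon$. If the set $\{2^i\le v\le2^{i+1}\}$ is nonempty, bisection finds a point of it at which $u+\pi_i(v)$ is within $\varepsilon$ of its infimum over the set. Evaluate $f$ within $\varepsilon$ at all the resulting candidates, and keep the best. Its value is at most $\min f+5\varepsilon$.

The selected point has norm at most $2^{\operatorname{poly}(L,\log(1/\varepsilon))}$. Since $\Sigma_x\succeq I$, the gradient of $f$ obeys a bound of the same form within distance one of that point. Rounding to polynomially many bits therefore costs at most a further $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ finishes the proof. ∎

The degree of the running time grows quickly with $k$ and $p$, and we make no claim of practical speed.

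### 4.2. Circulant-based structures.

The Fourier decomposition used in [5, 6] combines with Theorem 4.1.

**COROLLARY 4.3.** *Fix $k$ and let $p=0$. Suppose that $A$, $D_j$, $C_j$, and $E_j$ in* (4.1) *are arrays of $N\times N$ circulant blocks, and that the entries in the first rows of the blocks of the $E_j$ are independent standard normal variables. Then the STML problem is efficiently solvable, with $N$ and the sizes of the arrays part of the input. The same holds for BCCB blocks of a common format.*

*Proof.* Apply the unitary discrete Fourier transform to each block of $x$ and $b$. At frequency $h$, the model becomes
$$b_h=\Big(A_h+\sum_jD_{j,h}E_{j,h}C_{j,h}\Big)x_h+w_h.$$
The noise terms for $0\le h\le N/2$ are independent, and the remaining frequencies are their conjugates. The entries of $E_{j,h}$ are independent with variance $N$. They are real if $2h\equiv0\pmod N$ and circular complex otherwise.

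At the complex frequencies, use the coordinates $\sqrt2(\operatorname{Re}x_h,\operatorname{Im}x_h)$, and likewise for $b_h$. The overall changes of variables are then real orthogonal. The objective splits into at most $N$ functions of the form (4.2) in separate variables. Their matrices are the real forms of $A_h$, $D_{j,h}$, and $\sqrt{N/2}\,C_{j,h}$, with $\sqrt N\,C_{j,h}$ at the real frequencies.

The new data are rational polynomials in $\cos(2\pi/N)$, $\sin(2\pi/N)$, $\sqrt2$, and $\sqrt N$. Each of these four numbers is specified by a quadratic or Chebyshev equation and an isolating interval, both of polynomial size. Adjoin them to $\theta$, and impose these specifications in every feasibility test. The proof of Theorem 4.1 then applies. Solve each subproblem to accuracy $\varepsilon/(2N)$, transform back, and round.

For BCCB blocks use the two-dimensional transform, which requires one more sine and one more cosine. ∎

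With a single block, $k=1$, and $D_1,C_1$ multiples of the identity, we recover the structures of [6, section 5]. For those structures the method of [6] is much faster.

## 5. The Toeplitz structure.

Let $A$ be an $n\times n$ Toeplitz matrix whose $2n-1$ diagonals are all perturbed, with $\sigma_e=\sigma_w=1$. Put $N=n-1$. For $x=(x_0,\dots,x_N)^T$, define the autocorrelation vector $r(x)$ by
$$r_j(x)=\sum_{i=0}^{N-j}x_ix_{i+j},\qquad 0\le j\le N.$$
The covariance of $b$ is $\Sigma_x=I+R$, where $R$ is the symmetric Toeplitz matrix with first column $r(x)$.

**THEOREM 5.1.** *Unless* P = NP, *the STML problem for square Toeplitz matrices is not efficiently solvable in the sense of section* 4.

### 5.1. A quartic problem.

We reduce from the NP-complete problem PARTITION [10]. Given nonnegative integers $q_1,\dots,q_N$, not all zero, it asks whether $\sum_i\epsilon_iq_i=0$ for some $\epsilon\in\{\pm1\}^N$. By appending zeros, we may assume that $n=N+1\ge4$ is a perfect square. Let $L$ be the length of the instance. In this section and in Appendix C, $O(\cdot)$ hides a factor of at most $2^{\operatorname{poly}(L)}$.

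Associate with $u\in\mathbb R^n$ the polynomial
$$U(s)=\sum_{j=0}^Nu_j(1-s)^j(1+s)^{N-j}=\sum_{j=0}^NU_js^j.$$
The map $u\mapsto U$ is an invertible rational linear map of polynomial size. Moreover,
$$U(s)U(-s)=\sum_{|j|\le N}r_{|j|}(u)(1-s)^{N+j}(1+s)^{N-j}, \tag{5.1}$$
and the polynomials $(1-s)^{N+j}(1+s)^{N-j}$ are linearly independent.

Let $u^\epsilon$ correspond to $U(s)=\prod_i(s+\epsilon_iq_i)$. Then $U(s)U(-s)=\prod_i(q_i^2-s^2)$ for every $\epsilon$. By (5.1), all the vectors $\pm u^\epsilon$ have the same autocorrelation, which we call $r^*$.

Put $H=(\sum_iq_i)^2$, and define the vector $c$ by
$$c^Tu=2U_{N-2}+\Big(\sum_iq_i^2-H\Big)U_N.$$
Then
$$c^Tu^\epsilon=\Big(\sum_i\epsilon_iq_i\Big)^2-H. \tag{5.2}$$
Finally, let $W=\operatorname{diag}(n/2,1,2,\dots,N)\succeq I$ and
$$\Phi(u)=(r(u)-r^*)^TW(r(u)-r^*)+\eta\,c^Tu.$$

**LEMMA 5.2.** *One can compute in polynomial time a rational $\eta\in(0,1]$ with the following properties. If a partition $\epsilon$ exists, then $\Phi(u^\epsilon)=-\eta H$. If none exists, then $\Phi(u)\ge-\eta H+\eta/2$ for all $u$.*

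*Proof.* See Appendix C. ∎

### 5.2. Embedding in the likelihood.

*Proof of Theorem 5.1.* Let $T$ be the upper triangular Toeplitz matrix with first row $c^T$. For a sufficiently small $\delta=2^{-\operatorname{poly}(L)}$, take the rational data
$$A=-\frac{\eta\delta^3}{2\sqrt n}\,T,\qquad b=\sqrt n\,\mathbf e_1+\frac{\delta^2}{\sqrt n}\,Wr^*.$$

We first expand the objective near zero. For $\|x\|\le1$,
$$\Sigma_x^{-1}=I-R+R^2+O(\|x\|^6),\qquad \log\det\Sigma_x=\operatorname{Tr}R-\tfrac12\operatorname{Tr}R^2+O(\|x\|^6).$$
Writing $r=r(x)$, we have
$$R\mathbf e_1=r,\qquad\operatorname{Tr}R=nr_0,\qquad n\|r\|^2-\tfrac12\operatorname{Tr}R^2=r^TWr.$$
On substitution the terms $\pm nr_0$ cancel, and we are left with
$$f(x)=\|b\|^2+r^TWr-2\delta^2r^TWr^*+\eta\delta^3c^Tx+O(\delta^6+\|x\|^6). \tag{5.3}$$

Next we show that every minimizer satisfies $\hat x=O(\delta)$. Since
$$\log(1+\|\hat x\|^2)\le f(\hat x)\le\|b\|^2\le n+1,$$
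we have $\hat x=O(1)$. Hence $b-A\hat x=\sqrt n\,\mathbf e_1+O(\delta^2)$. As $\Sigma_{\hat x}\succeq I$ and $\|b\|^2=n+O(\delta^2)$, it follows that
$$n(\Sigma_{\hat x}^{-1})_{11}+\log\det\Sigma_{\hat x}\le n+O(\delta^2). \tag{5.4}$$

For a Gaussian vector with covariance $\Sigma_{\hat x}$, let $v_j$ be the conditional variance of the first coordinate given the next $j$ coordinates. Then
$$1+\|\hat x\|^2=v_0\ge v_1\ge\dots\ge v_N=1/(\Sigma_{\hat x}^{-1})_{11}.$$
Because $\Sigma_{\hat x}$ is Toeplitz, its determinant is $\prod_jv_j$. Put $\psi(v)=1/v+\log v-1\ge0$. The left-hand side of (5.4) is at least
$$\sum_{j=0}^N\left(\frac1{v_j}+\log v_j\right)\ge n+\psi(v_0)\ge n+\frac{(v_0-1)^2}{2v_0^2}.$$
Thus $\|\hat x\|^2=O(\delta)$, and (5.3) applies at $\hat x$. Using $r^TWr\ge\|x\|^4$ and $f(\hat x)\le\|b\|^2$, we obtain
$$(1-O(\delta))\|\hat x\|^4\le O\left(\delta^2\|\hat x\|^2+\delta^3\|\hat x\|+\delta^6\right).$$
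This proves that $\hat x=O(\delta)$.

At the points $x=\delta u$ with $u=u^\epsilon$ or $u=\hat x/\delta$, formula (5.3) now reads
$$f(\delta u)=f_*+\delta^4(\Phi(u)+\eta H)+O(\delta^6),\qquad f_*=\|b\|^2-\delta^4\left((r^*)^TWr^*+\eta H\right).$$
Choose $\delta$ so that the remainder is at most $\varepsilon=\eta\delta^4/8$ in absolute value. By Lemma 5.2, $\min f\le f_*+\varepsilon$ if a partition exists, and $\min f\ge f_*+3\varepsilon$ otherwise. Computing an $\varepsilon$-optimal point and evaluating $f$ there within $\varepsilon/3$ distinguishes the two cases. The length of the data and $\log(1/\varepsilon)$ are both polynomial in $L$. ∎

*Remark* 5.1. The accuracy in this reduction is exponentially small. The theorem does not exclude a running time polynomial in $L$ and $1/\varepsilon$.

## 6. Conclusion.

The logarithmic penalty of the STML method does more than ensure existence. For every fixed structure it forces polynomial growth, and therefore finite moments under Gaussian noise. When the true matrix has full column rank, it also yields mean-square efficiency at small noise. The worst-case growth exponent has order $n^p$ for fixed $p$. A fixed number of perturbation blocks permits global solution to high accuracy in polynomial time, while the full Toeplitz structure does not unless P = NP. The exact value of $\kappa^*(n,p)$ remains open, as does the complexity of the Toeplitz problem at moderate accuracy.

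## Appendix A. Proof of Lemma 3.2.

Let $\mathcal F$ be the space of polynomials $F(x,g)$ of degree at most two in $x$ and at most two in $g$. We identify it with the space of forms of bidegree $(2,2)$ on $\mathbb P^n\times\mathbb P^p$.

We use the following result [11, Chapter 13, section 2B, in particular Theorem 2.4]. The complex forms in $\mathcal F$ that have a singular zero constitute an irreducible hypersurface. Its defining polynomial $\Delta$, the discriminant, is homogeneous and has integer coefficients. Its degree is the coefficient of $z_1^nz_2^p$ in
$$\left[(1+z_1)(1+z_2)-2z_1(1+z_2)-2z_2(1+z_1)\right]^{-2}.$$
The bracket equals $(1-z_1)(1-z_2)-4z_1z_2$. Expanding in powers of $4z_1z_2$ gives
$$\deg\Delta=\sum_{j=0}^{\mu}(j+1)4^j\binom{n+1}{j+1}\binom{p+1}{j+1}=\frac{(\bar\mu+1)\nu}{2}. \tag{A.1}$$

An invertible linear substitution in the $n+1$ homogeneous $x$-coordinates preserves the hypersurface, so it multiplies $\Delta$ by a constant. In particular, scaling one coordinate by $s$ multiplies $\Delta$ by a power of $s$. By permutation symmetry, this power is the same for every coordinate. Scaling all the coordinates shows that the exponent is $2\deg\Delta/(n+1)$.

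Apply this to the homogenizing coordinate. If the coefficient of a monomial of degree $i$ in $x$ is given weight $2-i$, then every term of $\Delta$ has weight $2\deg\Delta/(n+1)$. The analogous statement holds for $g$, with weight $2\deg\Delta/(p+1)$.

Every monomial in $\mathcal F$ is bounded in absolute value by $(1+\|x\|^2)(1+\|g\|^2)$. The nonnegative real elements of $\mathcal F$ therefore have nonempty interior, and we can fix one of them, $G$, with $\Delta(G)\ne0$. Define
$$F_{y,\lambda}(x,g)=\|g-a\|^2+\|A(g)x-b\|^2+\lambda\|x\|^2,$$
$$Q(y,r,\lambda,\epsilon)=\Delta(F_{y,\lambda}-r^2+\epsilon G).$$
The polynomial $Q$ is nonzero, since its leading coefficient in $\epsilon$ is $\Delta(G)$.

In $F_{y,\lambda}-r^2+\epsilon G$, the coefficient of a monomial of degree $i$ in $x$ has degree at most $2-i$ in $(y,r)$. The same is true with $g$ in place of $x$. By the weight computation and (A.1), the degree of $Q$ in $(y,r)$ is at most $2\deg\Delta/(\bar\mu+1)=\nu$.

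For $\lambda,\epsilon>0$, the polynomial $F_{y,\lambda}+\epsilon G$ is nonnegative and coercive. Let $\rho_\epsilon^2$ be its minimum, with $\rho_\epsilon\ge0$. A minimizer is a singular zero of $F_{y,\lambda}-\rho_\epsilon^2+\epsilon G$, so
$$Q(y,\rho_\epsilon,\lambda,\epsilon)=0.$$
If $(\bar x,\bar g)$ minimizes $F_{y,\lambda}$, then
$$\rho(y,\lambda)^2\le\rho_\epsilon^2\le\rho(y,\lambda)^2+\epsilon G(\bar x,\bar g).$$
Hence $\rho_\epsilon\to\rho(y,\lambda)$ as $\epsilon\to0$.

Divide $Q$ by the largest power of $\epsilon$ that divides it, and let $\epsilon\to0$. This gives a nonzero polynomial in $(y,r,\lambda)$ that vanishes at $(y,\rho(y,\lambda),\lambda)$ whenever $\lambda>0$. Dividing it by the largest power of $\lambda$ that divides it gives $P$. ∎

## Appendix B. Proof of Lemma 4.2.

Fix $\theta$ such that $Z=Z_\theta$ is nonempty and compact. Starting from $\mathbb R^n$, we construct a decreasing sequence of affine spaces, each of which meets $Z$.

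Suppose that the current space $\mathcal L=\{x:Bx=h\}$ is not a point. Let $\Pi=I-B^+B$, and choose $i$ with $\Pi\mathbf e_i\ne0$. Let $\bar x$ minimize $x_i$ on $Z\cap\mathcal L$. Since $Z$ is compact, the restrictions of the $Q_j$ to $\mathcal L$ are not all zero. Select from them a basis of their span.

The Fritz John conditions for these selected constraints give $(\lambda_0,\lambda)\ne0$ with
$$\Pi(\nabla Q_\lambda(\bar x)-\lambda_0\mathbf e_i)=0,\qquad Q_\lambda=\sum_j\lambda_jQ_j,$$
where $\lambda$ is supported on the basis. As $\Pi\mathbf e_i\ne0$, we must have $\lambda\ne0$. Thus $Q_\lambda$ is not identically zero on $\mathcal L$. Define
$$\mathcal L'=\{x\in\mathcal L:\ \Pi(\nabla Q_\lambda(x)-\lambda_0\mathbf e_i)=0,\ x_i=\bar x_i\}. \tag{B.1}$$
This is an affine space containing $\bar x$. If $x\in\mathcal L'$ and $z$ is a direction of $\mathcal L'$, then $z^T\nabla Q_\lambda(x)=\lambda_0z_i=0$. Hence $Q_\lambda$ equals $Q_\lambda(\bar x)=0$ throughout $\mathcal L'$.

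The span of the restrictions therefore loses at least one dimension at each step. After at most $s$ steps we reach a single point $B^+h$, and this point belongs to $Z$.

It remains to carry out the construction symbolically. Each step introduces an index $i$ and the $s+2$ real parameters $\lambda_0,\lambda,\bar x_i$. If $B$ has rank $r$, the formula $B^+=\lim_{z\to0}(zI+B^TB)^{-1}B^T$ shows that
$$B^+=\frac{[z^{n-r}]\operatorname{adj}(zI+B^TB)B^T}{[z^{n-r}]\det(zI+B^TB)},$$
where $[z^j]$ extracts the coefficient of $z^j$. The denominator is nonzero.

Enumerate the number of steps, the indices, and the ranks. There are $(n+1)^{O(s)}$ choices. For each choice, form (B.1) with symbolic parameters, using this expression for $B^+$ and clearing denominators. Discard the choice if a denominator vanishes identically. Otherwise, add the final map $B^+h$ to the list. For the correct choice, all denominators are nonzero at the true parameter values, and the map returns the point constructed above.

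Each of the at most $s+1$ rounds requires only products and determinants of polynomial matrices in a fixed number of variables. These can be computed in polynomial time by interpolation. ∎

## Appendix C. Proof of Lemma 5.2.

The first assertion follows from (5.2), for any $\eta$. Suppose that no partition exists. Then $1\le(\sum_i\epsilon_iq_i)^2\le H$ for every $\epsilon$, and hence
$$c^T(\pm u^\epsilon)\ge1-H.$$

We use Ostrowski's theorem [19, Appendix A] in the following form. Suppose that two monic polynomials of degree $N$ have coefficients bounded by $K\ge1$ in absolute value, and that corresponding coefficients differ by at most $\gamma'$. Then their roots can be matched within distance $4NK(\gamma')^{1/N}$.

Let $h=\|r(u)-r^*\|$, and suppose first that $h\le\gamma$, where $\gamma\le1$ is small. By (5.1), the coefficients of $U(s)U(-s)$ are within $O(\gamma)$ of those of $\prod_i(q_i^2-s^2)$. In particular $U_N^2=1+O(\gamma)$, and we may write
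$$U(s)=U_N\prod_i(s+\omega_i),\qquad\omega_i\in\mathbb C.$$
Apply Ostrowski's theorem to $\prod_i(z-\omega_i^2)$ and $\prod_i(z-q_i^2)$. After reordering, $|\omega_i^2-q_i^2|=O(\gamma^{1/N})$. Therefore $|\omega_i-\epsilon_iq_i|=O(\gamma^{1/(2N)})$ for suitable signs, and $u$ lies within $O(\gamma^{1/(2N)})$ of one of the vectors $\pm u^\epsilon$.

We can thus fix $\gamma=2^{-\operatorname{poly}(L)}$ so that $h\le\gamma$ implies $c^Tu\ge\frac12-H$. This gives the required bound on $\Phi(u)$ in the first case.

Now suppose that $h>\gamma$. We have $\|u\|^2=r_0(u)\le r_0^*+h$, and so
$$\Phi(u)\ge h^2-\eta\|c\|(1+r_0^*+h).$$
Take
$$\eta=\frac{\gamma^2}{(1+\|c\|_1)(2+r_0^*)}.$$
Since $h^2/(1+r_0^*+h)$ is increasing in $h$, we obtain $\Phi(u)\ge0\ge-\eta H+\eta/2$. ∎
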